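# Stability of Multi-Layer Convolutional Sparse Coding: A Proof by Counting Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sulam, Papyan, Romano and Elad showed that projecting a noisy signal onto the Multi-Layer Convolutional Sparse Coding (ML-CSC) model recovers every layer stably, with a bound that does not accumulate with depth. We give a self-contained proof, with the same constant and sparsity threshold, in one paragraph. It expands a square, applies $2|ab|\le a^2+b^2$, and counts overlapping atoms. It uses no eigenvalues, restricted isometry constants or circulant structure. The same count gives short proofs of their guarantees for convex and greedy pursuit. We also make explicit three conventions on which these statements depend, and show by example that none can be dropped.

## I. Introduction

Sparse representations over an incoherent dictionary are stable under noise [4]. For convolutional dictionaries, it is enough that the representation be sparse in every short window, so the total number of non-zeros may grow with the signal length [2]. The ML-CSC model cascades such dictionaries, and was introduced in [3] to study convolutional networks. Its first stability bounds deteriorated from each layer to the next.

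The main theorem of Sulam et al. [1, Theorem 4] removes this deterioration by projecting onto the whole model. Traced through its references, the proof has four stages:

- A product of convolutional dictionaries is shown to be convolutional.
- Gershgorin's theorem locates the eigenvalues of its restricted Gram matrices.
- These eigenvalues bound a Stripe Restricted Isometry (Stripe-RIP) constant.
- That constant enters the single-layer stability argument of [2].

The guarantees for practical algorithms [1, Theorems 6 and 7] import further recovery theorems from [2].

This note addresses three questions:

1. Can the stability of the projection be read directly from the definitions?
2. Does the same reasoning cover the pursuit algorithms?
3. Which conventions do these statements require?

Section II fixes the definitions. Section III states the three theorems and compares our proofs with earlier ones. Section IV answers the last question, and Section V concludes. The entire proof of the main theorem is Appendix A. No proof relies on a cited result.

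## II. Background

### A. Convolutional Sparse Coding

Each entry $p$ of a vector has a channel and a position $t(p)\in\mathbb Z_N$. A dictionary $A$ has *width* $w$ if each atom (column) $a_p$ vanishes outside the positions $t(p)+\{0,\dots,w-1\}$. A convolutional dictionary with filters of spatial length $w$ is an example.

The *$A$-stripe* centered at $p$ consists of all indices with position in $t(p)+\{-(w-1),\dots,w-1\}$. We write $\|h\|^A_{0,\infty}$ for the largest number of non-zeros of $h$ in an $A$-stripe.

Write $q\sim p$ if $q\ne p$ and $q$ lies in the stripe centered at $p$. This relation is symmetric. Distinct unrelated atoms have disjoint supports, so

$$\langle a_p,a_q\rangle=0\quad\text{unless } q=p \text{ or } q\sim p. \tag{1}$$

For a dictionary with unit-norm atoms, the *mutual coherence* is $\mu(A)=\max_{p\ne q}|\langle a_p,a_q\rangle|$.

### B. Multi-Layer CSC

For $1\le i\le L$, let $D_i\in\mathbb R^{Nm_{i-1}\times Nm_i}$ have width $n_{i-1}$, where $m_0=1$. This is the indexing of [3], from which [1] takes the constants $c_j$ used below. Offsets add under matrix multiplication, so the *effective dictionary* $D^{(i)}=D_1\cdots D_i$ has width

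$$w_i=1+\sum_{j=0}^{i-1}(n_j-1).$$

A *chain* is a sequence $x=\gamma_0,\gamma_1,\dots,\gamma_L$ with $\gamma_{i-1}=D_i\gamma_i$. Thus $x=D^{(i)}\gamma_i$ for every $i$.

**Definition 1** (ML-CSC model). The set $\mathcal M_\lambda$ consists of the chains with $\|\gamma_i\|^{D^{(i)}}_{0,\infty}\le\lambda_i$ for $1\le i\le L$.

### C. Conventions

The proofs in [1] apply the single-layer results of [2] to effective dictionaries. They therefore inherit three conventions, which we adopt.

1. Stripes and noise patches that are used together with $\mu(A)$ have the size determined by $A$. In [1], one symbol serves for both $D_i$-stripes and $D^{(i)}$-stripes.
2. Whenever $\mu(A)$ appears, $A$ has unit-norm atoms. This is also how [1] defines $\mu$.
3. The quadratic term of the Lasso carries the factor $\frac12$. This factor is present in [2] and missing from the display in [1].

## III. Projection and Pursuit

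### A. Stability of the projection

**Definition 2** (ML-CSC projection). Given $y$, the problem $\mathcal P_{\mathcal M_\lambda}$ asks for a chain $\hat x,\hat\gamma_1,\dots,\hat\gamma_L$ in $\mathcal M_\lambda$ that minimizes $\|y-\hat x\|_2$.

A minimizer exists because the model is a finite union of subspaces.

**Theorem 1** (Stability of the projection; [1, Theorem 4]). *Let $x,\gamma_1,\dots,\gamma_L$ be a chain in $\mathcal M_\lambda$, and let $\|y-x\|_2\le\mathcal E_0$. Suppose that*

$$\lambda_i<\frac12\Big(1+\frac1{\mu(D^{(i)})}\Big),\qquad 1\le i\le L.$$

*Then every solution of $\mathcal P_{\mathcal M_\lambda}$ satisfies, for $1\le i\le L$,*

$$\|\gamma_i-\hat\gamma_i\|_2^2\le\frac{4\mathcal E_0^2}{1-(2\lambda_i-1)\mu(D^{(i)})}. \tag{2}$$

The statement in [1] is the case in which the stripe sparsity of $\gamma_i$ equals $\lambda_i$. The proof in Appendix A bounds each cross term of $\|x-\hat x\|_2^2$ by the squares of its two coefficients. Each coefficient is used for at most $2\lambda_i-1$ neighbors, which gives the denominator. Three remarks follow from that proof.

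1. The bound at layer $i$ needs the coherence condition only at that layer. Shift invariance is never used. Only (1) and the symmetry of $\sim$ matter, so images and position-dependent filters are covered too.
2. If the atoms $a_p$ of $D^{(i)}$ are non-zero but not normalized, their norms can be moved into the coefficients. Then (2) holds with the normalized coherence and with left side $\sum_p\|a_p\|_2^2(\gamma_i-\hat\gamma_i)_p^2$.
3. If the model constrains only the shorter $D_i$-stripes, cover each $D^{(i)}$-stripe by these. The theorem then holds with $\lambda_i\lceil(2w_i-1)/(2n_{i-1}-1)\rceil$ in place of $\lambda_i$ in the coherence condition and in (2).

### B. Pursuit algorithms

The pursuit of [1] estimates $\gamma_L$ over $D^{(L)}$, and then sets $\hat\gamma_{j-1}=D_j\hat\gamma_j$. The first step uses either the Lasso or Orthogonal Matching Pursuit (OMP). Starting from zero, OMP repeatedly selects an atom of largest absolute correlation with the residual, and refits $y$ by least squares on the selected atoms.

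**Definition 3** (Non-vanishing support, N.V.S. [1]). A vector $\gamma$ has the N.V.S. property for $D$ if $\operatorname{supp}(D\gamma)$ is the union of the supports of the atoms indexed by $\operatorname{supp}\gamma$.

A *patch* at layer $i$ consists of all entries in $n_i$ consecutive positions, where $n_L$ is any fixed length. The largest Euclidean norm of a patch of $h$ is $\|h\|^P_{2,\infty}$, and the largest number of non-zeros in a patch is $\|h\|^P_{0,\infty}$. A $D_j$-stripe can be covered by $c_j=\lceil(2n_{j-1}-1)/n_j\rceil$ patches.

### C. Stability guarantees for pursuit algorithms

Put $A=D^{(L)}$, $\mu=\mu(A)$ and $k=\|\gamma_L\|^A_{0,\infty}$. Both guarantees concern a chain observed as $y=x+v$, under the following assumptions.

- **(H1)** Any $w_L$ consecutive entries of $v$ have Euclidean norm at most $\epsilon_0$.
- **(H2)** For $2\le j\le L$, the vector $\gamma_j$ has the N.V.S. property for $D_j$, and $\|\gamma_j\|^{D_j}_{0,\infty}<\frac12(1+1/\mu(D_j))$.

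**Theorem 2** (Convex relaxation case; [1, Theorem 6]). *Assume (H1) and (H2), with $\epsilon_0>0$ and $k\le\frac13(1+1/\mu)$. Let $\hat\gamma_L$ minimize*

$$F(z)=\tfrac12\|y-Az\|_2^2+4\epsilon_0\|z\|_1.$$

*Then, for $1\le i\le L$, we have $\operatorname{supp}\hat\gamma_i\subseteq\operatorname{supp}\gamma_i$ and*

$$\|\gamma_i-\hat\gamma_i\|^P_{2,\infty}\le\frac{15}2\,\epsilon_0\sqrt{\|\gamma_L\|^P_{0,\infty}}\ \prod_{j=i+1}^L\sqrt{\frac{3c_j}2}.$$

**Theorem 3** (Greedy case; [1, Theorem 7]). *Assume (H1), (H2) and $\|v\|_2\le\mathcal E_0$. Let $\gamma_{\min}$ be the smallest magnitude of a non-zero entry of $\gamma_L$, and suppose that*

$$\big(1-(2k-1)\mu\big)\gamma_{\min}>2\epsilon_0. \tag{3}$$

*Let $\hat\gamma_L$ be the result of $\|\gamma_L\|_0$ iterations of OMP. Then, for $1\le i\le L$, we have $\operatorname{supp}\hat\gamma_i\subseteq\operatorname{supp}\gamma_i$ and*

$$\|\gamma_i-\hat\gamma_i\|_2^2\le\frac{\mathcal E_0^2}{1-(k-1)\mu}\Big(\frac32\Big)^{L-i}.$$

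Condition (3) is the condition $k<\frac12(1+1/\mu)-\epsilon_0/(\mu\gamma_{\min})$ of [1] with denominators cleared. Both theorems are proved in Appendices B and C.

### D. Connection to related works

The closest argument to ours is the direct expansion of the Gram form for *globally* sparse vectors, from the work of Donoho, Elad and Temlyakov [4]; see also [5, Section 5.2.3]. Li, Feng and Zhou [6] use it for deep models. It bounds the cross terms by $\mu(\|h\|_1^2-\|h\|_2^2)$ and then applies $\|h\|_1^2\le\|h\|_0\|h\|_2^2$. This brings in the total number of non-zeros, so it does not give Theorem 1. The analysis of Aberdam, Sulam and Elad [7] also uses global sparsity. Under stripe sparsity, the only earlier proof we know is that of [1] and [2].

Our key inequality (4) is the Stripe-RIP estimate of [2]. Bounding cross terms one pair at a time is the textbook way to treat a diagonally dominant quadratic form. We claim neither as new. Our contribution is the shorter route: applied directly to the error vector, this device replaces the structural lemma, the spectral argument and the single-layer theorem.

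For Theorem 2, the earlier route passes through the Exact Recovery Condition, a bound on an inverse Gram matrix, and a theorem of Tropp [8]. It then uses a local isometry lemma, which [1] proves by Poincaré separation. We keep the idea of first solving the Lasso on the true support, which appears in Fuchs [9], Tropp [8] and Wainwright [10]. Inspecting the largest error coordinate then removes all matrix inverses, and truncating to one stripe removes the isometry lemma.

The selection argument for OMP is that of [4] and [2], included for completeness. The layer-by-layer propagation of errors follows [1].

## IV. Examples

Each example drops one convention of Section II-C and keeps the other hypotheses. None is needed for the proofs.

### A. Theorem 1 fails with $D_i$-stripes

Take $N=4096$, and define $g_1,\dots,g_4\in\mathbb R^N$ on the ten positions $2,4,\dots,2^{10}$ as follows. Give each of the six pairs $c<c'$ its own position, where $g_c=\sqrt{0.3}$ and $g_{c'}=-\sqrt{0.3}$. Give each $c$ one remaining position, where $g_c=\sqrt{0.1}$. All other entries are zero.

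These are unit vectors with pairwise inner products $-0.3$. The differences between the ten positions are distinct modulo $N$, so a non-zero shift aligns at most one pair of positions. Hence the shifts of the $g_c$ form a dictionary of coherence $0.3$.

Let the $c$-th filter of $D_1$ be $g_c$ delayed by $c$ samples, with filter length $1029$. Then $g_c$ is the atom of channel $c$ at position $-c$. Let $D_2=I$, of width one, and let $\lambda=(2,1)$. Both levels are below $\frac12(1+1/0.3)=13/6$.

The representations of $x=g_1+g_2$ and $x'=-g_3-g_4$ have exactly these sparsity levels in $D_i$-stripes, and are at distance $2$ from each other. The point $y=(x+x')/2$ has squared distance $0.1$ from both signals. By (2) at layer 2, any projection $\hat\gamma_2$ would have squared distance at most $0.4/0.7<1$ from both representations. This contradicts the triangle inequality.

### B. Theorem 1 fails if only the factors $D_i$ are normalized

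Take $N=2$, $\lambda=(2,1)$ and

$$D_1=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad \sin2\theta=-\tfrac14,\qquad D_2=\frac15\begin{pmatrix}3&4\\4&3\end{pmatrix}.$$

Every stripe is the whole vector. The columns $a,b$ of $D_1D_2$ have squared norm $0.76$ and inner product $0.71$. Their normalized coherence is $71/76$, so both sparsity conditions hold.

Let $x=a$ and $y=(a+b)/2$, so that $\gamma_2=(1,0)$ and $\mathcal E_0^2=0.025$. The model signals form the two lines through $a$ and $b$, and $\hat\gamma_2=(0,147/152)$ is a projection. Its squared error exceeds $1.9$, whereas (2) would give $1.52$.

### C. Theorem 2 fails without the factor $\frac12$

Take $L=1$, $N=5$ and $a_p=(e_p+e_{p+1})/\sqrt2$, where the $e_p$ are coordinate vectors. Let $\gamma_1=10e_0$ and $v=e_2-e_0$. Then $\mu=\frac12$, $k=1$ and $\epsilon_0=1$.

Among multiples of $e_0$, the minimizer of $\|y-Az\|_2^2+4\|z\|_1$ is $(8-1/\sqrt2)e_0$. Its residual has correlation $1+3/(2\sqrt2)>2$ with $a_1$. Adding a small positive multiple of $e_1$ therefore lowers the objective, and the support inclusion fails.

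## V. Conclusion

The stability of the ML-CSC projection follows from one count: each atom in the error overlaps at most $2\lambda_i-1$ others. The same count controls the residual correlations in both pursuit algorithms. In each case, the only feature of convolution that is used is that atoms have short supports.

## References

[1] J. Sulam, V. Papyan, Y. Romano and M. Elad, "Multi-layer convolutional sparse modeling: Pursuit and dictionary learning," arXiv:1708.08705.

[2] V. Papyan, J. Sulam and M. Elad, "Working locally thinking globally: Theoretical guarantees for convolutional sparse coding," *IEEE Trans. Signal Process.*, vol. 65, no. 21, 2017. See also Part II of the preprint version, arXiv:1607.02009.

[3] V. Papyan, Y. Romano and M. Elad, "Convolutional neural networks analyzed via convolutional sparse coding," *J. Mach. Learn. Res.*, vol. 18, 2017.

[4] D. L. Donoho, M. Elad and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

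[5] M. Elad, *Sparse and Redundant Representations*. Springer, 2010.

[6] J. Li, H. Feng and D.-X. Zhou, "Convergence analysis for deep sparse coding via convolutional neural networks," arXiv:2408.05540.

[7] A. Aberdam, J. Sulam and M. Elad, "Multi-layer sparse coding: The holistic way," arXiv:1804.09788.

[8] J. A. Tropp, "Just relax: Convex programming methods for identifying sparse signals in noise," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[9] J.-J. Fuchs, "Recovery of exact sparse representations in the presence of bounded noise," *IEEE Trans. Inf. Theory*, vol. 51, no. 10, 2005.

[10] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.

## Appendix

### A. Stability of the projection

*Proof of Theorem 1.* Fix $i$, and put $A=D^{(i)}$, $h=\gamma_i-\hat\gamma_i$ and $s=2\lambda_i$. Every $A$-stripe contains at most $s$ non-zeros of $h$. Hence, among the ordered pairs $p\sim q$ in $\operatorname{supp}h$, each index occurs at most $s-1$ times as $p$, and at most $s-1$ times as $q$. Expanding the square, using (1), and summing over these pairs gives

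$$\Big|\|Ah\|_2^2-\|h\|_2^2\Big|=\Big|\sum_{p\sim q}h_ph_q\langle a_p,a_q\rangle\Big|\le\mu(A)\sum_{p\sim q}\frac{h_p^2+h_q^2}2\le(s-1)\mu(A)\|h\|_2^2. \tag{4}$$

The true chain is feasible, so $\|y-\hat x\|_2\le\|y-x\|_2\le\mathcal E_0$. Therefore

$$\big(1-(2\lambda_i-1)\mu(A)\big)\|h\|_2^2\le\|Ah\|_2^2=\|x-\hat x\|_2^2\le4\mathcal E_0^2.$$

The factor on the left is positive by hypothesis. ∎

The derivation of (4) applies to any dictionary $A$ with unit-norm atoms and any $h$ with $\|h\|^A_{0,\infty}\le s$. We reuse it in this form.

### B. Passing from one layer to the next

Write $\Delta_j=\gamma_j-\hat\gamma_j$, so that $\Delta_{j-1}=D_j\Delta_j$.

**Lemma 1** (Propagation). *Assume (H2), and let $2\le j\le L$. If $\operatorname{supp}\hat\gamma_j\subseteq\operatorname{supp}\gamma_j$, then $\operatorname{supp}\hat\gamma_{j-1}\subseteq\operatorname{supp}\gamma_{j-1}$, and*

$$\|\Delta_{j-1}\|_2^2\le\tfrac32\|\Delta_j\|_2^2,\qquad \|\Delta_{j-1}\|^P_{2,\infty}\le\sqrt{\tfrac{3c_j}2}\,\|\Delta_j\|^P_{2,\infty}.$$

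*Proof.* The vector $\hat\gamma_{j-1}$ is a combination of atoms indexed by $\operatorname{supp}\gamma_j$. By N.V.S., all these atoms are supported in $\operatorname{supp}\gamma_{j-1}$.

By (H2), $(\|\gamma_j\|^{D_j}_{0,\infty}-1)\mu(D_j)<\frac12$. So (4) gives $\|D_jh\|_2^2\le\frac32\|h\|_2^2$ for every $h$ supported in $\operatorname{supp}\gamma_j$. Taking $h=\Delta_j$ proves the first bound.

For the second, fix a patch at layer $j-1$. The atoms that meet it are indexed within one $D_j$-stripe. Let $h$ equal $\Delta_j$ on that stripe and zero elsewhere. Then $D_jh$ agrees with $\Delta_{j-1}$ on the patch. Since $c_j$ patches cover the stripe,

$$\|D_jh\|_2^2\le\tfrac32\|h\|_2^2\le\tfrac32c_j\big(\|\Delta_j\|^P_{2,\infty}\big)^2.\qquad∎$$

### C. Recovery guarantees for pursuit algorithms

By Lemma 1, it suffices to prove Theorems 2 and 3 for $i=L$. Let $A,\mu,k$ be as in Section III-C, and put $S=\operatorname{supp}\gamma_L$ and $\beta=1-(k-1)\mu$.

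For any $u$ supported in $S$, set $h=\gamma_L-u$ and $M=\|h\|_\infty$. By (1), the residual correlations are

$$\rho_p:=\langle a_p,y-Au\rangle=h_p+\sum_{q\in S,\ q\sim p}\langle a_p,a_q\rangle h_q+\langle a_p,v\rangle.$$

The last term has magnitude at most $\epsilon_0$, by (H1) and Cauchy–Schwarz. The sum has at most $k-1$ terms if $p\in S$, and at most $k$ terms otherwise. Taking $p\in S$ with $|h_p|=M$ for the first inequality, we obtain

$$\max_{p\in S}|\rho_p|\ge\beta M-\epsilon_0,\qquad \max_{p\notin S}|\rho_p|\le k\mu M+\epsilon_0. \tag{5}$$

A maximum over the empty set is read as zero.

#### 1) Convex relaxation case

*Proof of Theorem 2.* The hypothesis $3k\mu\le1+\mu$ gives $\beta\ge\frac23$ and $\beta\ge2k\mu$.

Let $u$ be any minimizer of $F$ among vectors supported in $S$. One exists because $F$ is coercive. Optimality in each coordinate $p\in S$ gives $|\rho_p|\le4\epsilon_0$ and $\rho_pu_p=4\epsilon_0|u_p|$. By (5), $\beta M\le5\epsilon_0$, and so

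$$M\le\tfrac{15}2\epsilon_0,\qquad |\rho_p|\le\tfrac72\epsilon_0\quad(p\notin S).$$

For any $z$, expanding the square now gives

$$F(z)-F(u)=\tfrac12\|A(z-u)\|_2^2+\sum_p\big(4\epsilon_0|z_p|-\rho_pz_p\big)\ge\frac{\epsilon_0}2\sum_{p\notin S}|z_p|.$$

Thus the global minimizer $\hat\gamma_L$ is supported in $S$, and we may take $u=\hat\gamma_L$. Every patch of $\Delta_L$ then has at most $\|\gamma_L\|^P_{0,\infty}$ non-zeros, each of magnitude at most $\frac{15}2\epsilon_0$. ∎

#### 2) Greedy case

*Proof of Theorem 3.* Suppose the indices selected so far form a proper subset of $S$, and let $u$ be the current estimate. It vanishes somewhere on $S$, so $M\ge\gamma_{\min}$. By (3),

$$\beta M-\epsilon_0>k\mu M+\epsilon_0\ge0.$$

By (5), the next index lies in $S$ and has non-zero correlation. It is new, because the residual is orthogonal to the atoms already selected. After $|S|$ iterations, OMP has therefore selected exactly $S$.

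Let $\Pi$ be the orthogonal projection onto the span of these atoms. Then $A\hat\gamma_L=\Pi y=x+\Pi v$, and (4) gives

$$\beta\|\Delta_L\|_2^2\le\|A\Delta_L\|_2^2=\|\Pi v\|_2^2\le\mathcal E_0^2.$$

Finally, $\beta>0$ by (3). ∎
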